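# Edgeworth Expansions of Every Order for Empirical Processes of Cluster Functionals under Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gómez [2014] gave a central limit theorem for the finite-dimensional distributions (fidis) of empirical processes of cluster functionals, under weak dependence in the sense of Doukhan and Louhichi [1999]. We replace the Gaussian limit by an Edgeworth expansion of arbitrary order. It holds uniformly over convex sets, and in total variation for integer-valued functionals. No mixing, Markov or conditional Cramér condition is used. The remainder is bounded at every intermediate threshold. Under our hypotheses, it is guaranteed to have the classical order if and only if the expected number of extremes per block is at most a negative power of the expected number in the sample. We apply the result to the extremogram and to a non-mixing autoregression.

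## I. Introduction

A statistic built from clusters of extremes uses a small part of the data. If an observation is extreme with probability $v_n$, the effective sample size is $nv_n$, which may be modest even for a long series. It is therefore important to know how far the statistic is from its Gaussian limit, and how to correct the difference.

Drees and Rootzén [2010] proved central limit theorems (CLTs) for empirical processes of cluster functionals under $\beta$-mixing. Mixing fails for models as simple as

$$X_i=(X_{i-1}+\xi_i)/b,\qquad i\in\mathbb Z,\tag{1}$$

where $b\ge2$ is an integer and the $\xi_i$ are independent and uniform on $\{0,\dots,b-1\}$; see Andrews [1984]. Gómez [2014] therefore treated the fidis under weak dependence, by the Lindeberg method of Bardet et al. [2008]. Later work covers $\tau$-dependence [Doukhan and Gómez, 2015], Markov chains [Kulik et al., 2019], sliding blocks [Drees and Neblung, 2021] and tail adversarial stability [Bai and Zhang, 2022]. These are weak convergence results. The expansions we know for tail estimators, such as that of Cheng and Pan [1998], concern independent data.

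For ordinary sums of dependent variables, Berry–Esseen bounds were obtained by Tikhomirov [1980], Rio [1996] and Jirak [2016, 2026]. Jirak et al. [2021] study the first Edgeworth correction for Bernoulli shifts. Expansions of every order have required more structure: an approximate Markov property together with a conditional Cramér condition [Götze and Hipp, 1983; Lahiri, 1996], or spectral assumptions on an operator [Fernando and Liverani, 2021].

We show that for cluster functionals the rarity of extremes replaces this structure. With blocks of length $r_n$, the expansion with $J$ correction terms has error

$$O\big((nv_n)^{-(J+1)/2}+(nv_n)^{-1/2}(r_nv_n)^{\gamma}\big)$$

over convex sets. Here $J$ and $\gamma$ are arbitrary, given enough moments and fast enough polynomial decay of dependence. Smoothness is required only of the law of a single block, and the dependence condition involves $n$ only through $r_n$ and $v_n$. We also show that a term of the second kind is unavoidable.

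The proof iterates the Lindeberg step until it becomes a linear recurrence. This device goes back to Tikhomirov [1980] and Heinrich [1982]. Čekanavičius and Vellaisamy [2015] used it at all frequencies for rare, integer-valued, $m$-dependent summands. The recurrence suffices when $nv_n$ is at most a power of $1/(r_nv_n)$. For longer samples we average over shifted windows, as in van der Corput's inequality, and count the large values of the characteristic function by Bessel's inequality, as in the large sieve.

Section II contains the definitions. Section III states the expansion and its converse, and applies the expansion to weakly dependent processes. Section IV treats the extremogram, and Section V contains the proofs.

## II. Empirical Processes of Cluster Functionals

### I. Cluster Functionals

Let $E$ be a Borel subset of a Euclidean space, with $0\in E$. A **cluster functional** is a measurable real function on $\bigcup_{r\ge1}E^r$ which vanishes on null blocks and is unchanged when leading or trailing zeros are deleted. Examples are $\sum_i\phi(x_i)$ with $\phi(0)=0$, and $\max_ix_i$ when $E=[0,\infty)$.

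### II. The Empirical Process and its Edgeworth Densities

For each $n$, let $(X_{n,i})_{i\in\mathbb Z}$ be a stationary $E$-valued sequence, and put $v_n=\mathbb P\{X_{n,1}\ne0\}$. Typically $X_{n,i}=((X_i-u_n)/a_n)_+$ for a stationary series $(X_i)$. Form the blocks $Y_{n,j}=(X_{n,i})_{(j-1)r_n<i\le jr_n}$ and put $m_n=\lfloor n/r_n\rfloor$. Throughout,

$$p:=r_nv_n\longrightarrow0,\qquad N:=nv_n\longrightarrow\infty.\tag{2}$$

Fix cluster functionals $f_1,\dots,f_k$, and write $F_j=(f_1(Y_{n,j}),\dots,f_k(Y_{n,j}))$ and $U_n=\sum_{j=1}^{m_n}F_j$. The corresponding marginal of the empirical process of Drees and Rootzén [2010] is

$$Z_n=(Z_n(f_1),\dots,Z_n(f_k))=N^{-1/2}(U_n-\mathbb EU_n).\tag{3}$$

**Definition 1 (Edgeworth densities).** Let $\chi_l(s)$ be $N^{-1}$ times the $l$-th cumulant of $\langle s,U_n\rangle$. Thus $\chi_2(s)=s^\top\Sigma_ns$, where $\Sigma_n=\operatorname{Var}Z_n$. Define polynomials $\mathcal P_l$ by the formal identity

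$$\exp\Big(\sum_{l\ge1}\frac{\mathrm i^{l+2}\chi_{l+2}(s)}{(l+2)!}z^l\Big)=\sum_{l\ge0}\mathcal P_l(s)z^l.$$

The Edgeworth density of order $J$ is the function $\psi_{n,J}$ with Fourier transform

$$\widehat\psi_{n,J}(s)=\int e^{\mathrm i\langle s,y\rangle}\psi_{n,J}(y)\,dy=e^{-\chi_2(s)/2}\sum_{l=0}^JN^{-l/2}\mathcal P_l(s).\tag{4}$$

It involves cumulants up to order $J+2$, and $\psi_{n,0}$ is the density of $\mathcal N(0,\Sigma_n)$.

## III. Lindeberg Method and Expansions for the Fidis

We use the following conditions, in which $a$ and $K$ do not depend on $n$. For complex variables, $\operatorname{Cov}(P,P')=\mathbb EPP'-\mathbb EP\,\mathbb EP'$.

**(E.1)** $\mathbb E|F_1|^a\le Kp$.

**(E.2)** $\mathbb P\{Y_{n,1}\neq0,\ Y_{n,2}\ne0\}=o(p)$.

**(E.3)** For all integers $u,\ell\ge1$ and all $t_j\in\mathbb R^k$,

$$\Big|\operatorname{Cov}\Big(e^{\mathrm i\sum_{j=1-u}^{0}\langle t_j,F_j\rangle},\,e^{\mathrm i\sum_{j=\ell+1}^{\ell+u}\langle t_j,F_j\rangle}\Big)\Big|\le Ku\big(1+\max_j|t_j|\big)\Big(\frac p\ell\Big)^a.$$

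**(E.4)** The inequality $\mathbb E[1-\cos\langle s,F_1\rangle]\ge K^{-1}p\min(1,|s|^2)$ holds in one of two senses:

- *smooth case:* it holds for $|s|\le p^{-a}$;
- *lattice case:* the functionals are integer-valued, and it holds for $s\in[-\pi,\pi]^k$.

Like the dependence condition in Theorem 1 of Gómez [2014], (E.3) concerns only covariances of complex exponentials. Proposition 1 derives (E.2) and (E.3) from weak dependence.

Condition (E.4) concerns a single block. It holds in the smooth case if the law of $F_1$ dominates $cp$ times Lebesgue measure on a fixed ball, for some $c>0$. It holds in the lattice case if $\mathbb P\{F_1=x\}\ge cp$ for all $x$ in a fixed finite set generating the group $\mathbb Z^k$.

**Theorem 1 (Edgeworth expansion for cluster functionals).** *For all integers $k\ge1$, $J\ge0$ and every $\gamma\ge1$, there is a finite $a=a(k,J,\gamma)$ with the following property. Under (2) and (E.1)–(E.4), there is a constant $C$ such that, for all large $n$:*

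*(i) in the smooth case,*

$$\sup_{A\text{ convex Borel}}\Big|\mathbb P\{Z_n\in A\}-\int_A\psi_{n,J}\Big|\le C\big(N^{-(J+1)/2}+N^{-1/2}p^\gamma\big);\tag{5}$$

*(ii) in the lattice case,*

$$\sum_{x\in\mathbb Z^k}\Big|\mathbb P\{U_n=x\}-N^{-k/2}\psi_{n,J}\Big(\frac{x-\mathbb EU_n}{\sqrt N}\Big)\Big|\le C\big(N^{-(J+1)/2}+p^\gamma\big).\tag{6}$$

**Remark 1.** Lemma 1 below gives $\chi_l(s)=p^{-1}\mathbb E\langle s,F_1\rangle^l+o(1)$. Suppose that $p^{-1}\operatorname{Var}F_1$ converges, which is condition (C.2) of Gómez [2014]. Then $\Sigma_n$ has the same limit, and the conclusion of his CLT follows. At every threshold, (5) gives the rate $N^{-1/2}$ for $J=0$ and a remainder $o(N^{-1/2})$ for $J=1$.

The price is that we need more moments than a CLT does, and a quantitative dependence bound. The exponent $a$ produced by the proof is large, and we do not claim that it is optimal.

The terms in $p$ cannot be deleted from (5) and (6).

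**Theorem 2.** *Let $r_n,v_n$ satisfy (2), let $a\ge a(1,J,1)$, and let $\varepsilon_n\in[0,1/2]$ be $O(p^{2a})$. In each of the two cases there is a bounded array such that $f(x_1,\dots,x_r)=\sum_ix_i$ satisfies (E.1)–(E.4) and the following holds. For all large $n$ with $\varepsilon_n\ge1/N$, the left side of (5) is at least $c\varepsilon_n^3N^{-1/2}$ in the smooth case, and the left side of (6) is at least $c\varepsilon_n^2$ in the lattice case. The array depends only on $v_n$ and $\varepsilon_n$.*

**Corollary 1.** *Fix $J\ge1$, sequences $r_n,v_n$ satisfying (2), and one of the two cases. The following statements are equivalent.*

1. *The error of the expansion of order $J$ is $O(N^{-(J+1)/2})$ for all arrays and functionals that satisfy (E.1)–(E.4) for every $a$, with $K$ depending on $a$.*
2. $\liminf_n\log(1/p)/\log N>0$.

If $r_n\le v_n^{-1/2}$, for instance, the second statement says that $v_n=O(n^{-c})$ for some $c>0$.

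### I. Weak Dependence

Lipschitz constants on $(\mathbb R^d)^u$ refer to the distance $\sum_i|x_i-y_i|$. A stationary $\mathbb R^d$-valued series $(X_i)$ is **$\lambda$-weakly dependent** if

$$\big|\operatorname{Cov}\big(g(X_{i_1},\dots,X_{i_u}),g'(X_{j_1},\dots,X_{j_{u'}})\big)\big|\le\big(u\operatorname{Lip}g+u'\operatorname{Lip}g'+uu'\operatorname{Lip}g\operatorname{Lip}g'\big)\lambda(l)\tag{7}$$

whenever $|g|,|g'|\le1$ and $i_1<\dots<i_u<i_u+l\le j_1<\dots<j_{u'}$. The $\theta$-, $\eta$- and $\kappa$-conditions keep, respectively, the second term, the first two terms and the third term of the bracket. Each implies (7), so all four cases considered by Gómez [2014] can be treated together.

### II. Application of Theorem 1

Suppose that $X_{n,i}$ is a function of $X_i$, where $(X_i)$ satisfies (7). The function and the series may both depend on $n$, so $X_i=X_{n,i}$ is allowed. For some $\beta\in(0,1]$ and $a'>0$, consider the following conditions.

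**(R)** For each $M\ge1$ there are $M$-Lipschitz maps $g:(\mathbb R^d)^{r_n}\to\mathbb R^k$ and $g_0:\mathbb R^d\to[0,1]$ with

$$\mathbb E\min\big(1,|F_1-g(X_1,\dots,X_{r_n})|\big)+\mathbb E\big|\mathbb 1\{X_{n,1}\ne0\}-g_0(X_1)\big|\le Kv_n^{-1/\beta}M^{-\beta}.$$

**(D)** There are positive integers $l_n=o(r_n)$ such that $\lambda(\ell l_n)\le K(v_n/\ell)^{a'}$ for all $\ell\ge1$.

**Proposition 1.** *For every $a\ge2$ and $\beta\in(0,1]$ there is an $a'$ such that (2), (R) and (D) imply (E.2) and (E.3). Hence Theorem 1 applies to $\theta$-, $\eta$-, $\kappa$- and $\lambda$-weakly dependent series under (E.1), (E.4), (R) and (D).*

Condition (R) allows discontinuous functionals. Condition (D) holds if $\lambda(l)=O(l^{-a'/c})$ and $r_nv_n^c\to\infty$ for some $c\in(0,1)$. It holds for every $a'$ if $\lambda$ decays geometrically and $r_n/\log(1/v_n)\to\infty$.

## IV. Application: the Extremogram

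### I. The Extremogram

Let $A,B\subset\mathbb R^d$ be Borel sets. Put $I_i=\mathbb 1\{X_i\in u_nA\}$, $I_i'=\mathbb 1\{X_i\in u_nB\}$ and $v_n=\mathbb EI_0$. Up to the convention at the end of the sample, the estimator of Davis and Mikosch [2009] is

$$\widehat\rho_n(h)=\frac{\sum_{i=1}^{m_nr_n}I_iI'_{i+h}}{\sum_{i=1}^{m_nr_n}I_i},\qquad1\le h<k.$$

Take $X_{n,i}=I_i\cdot(1,I'_{i+1},\dots,I'_{i+k-1})$, and let $F_j$ be the sum of these vectors over the $j$-th block. Then $\widehat\rho_n=(\widehat\rho_n(h))_{1\le h<k}$ is a function of $U_n$, and a total variation bound passes to any function of $U_n$.

**Proposition 2.** *Assume (2), (7), and (D) for every $a'$. Suppose also that:*

1. *$\mathbb E(\sum_{i=1}^{r_n}I_i)^a=O(p)$ for every $a$;*
2. *for some $\beta\in(0,1]$, $\mathbb P\{\operatorname{dist}(X_0,u_n(\partial A\cup\partial B))\le y\}\le Kv_n^{-1/\beta}y^\beta$ for all $y>0$;*
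3. *$\mathbb P\{F_1=x\}\ge cp$ for all $x$ in a fixed finite set generating $\mathbb Z^k$.*

*Then, for all $J$ and $\gamma$, uniformly over sets $G\subset\mathbb R^{k-1}$,*

$$\mathbb P\{\widehat\rho_n\text{ is defined and lies in }G\}=\sum_{\substack{x\in\mathbb Z^k,\ x_1>0\\(x_2,\dots,x_k)/x_1\in G}}N^{-k/2}\psi_{n,J}\Big(\frac{x-\mathbb EU_n}{\sqrt N}\Big)+O\big(N^{-(J+1)/2}+p^\gamma\big).$$

### II. A Non-Mixing Model

**Corollary 2.** *Consider the process (1), with $A=B=(1,\infty)$ and $u_n=1-v_n$. Proposition 2 applies whenever (2) holds and $r_n/\log(1/v_n)\to\infty$.*

For example, take the threshold $v_n=n^{-1/2}$ used by Gómez [2014], and $r_n=\lfloor n^{1/4}\rfloor$. The joint law of the estimated extremogram is then given in total variation up to $O(n^{-(J+1)/4})$, for every $J$.

## V. Proofs

Throughout, $n$ is large. The constants $C,c>0$ do not depend on $n$, nor on the times, frequencies and sets under consideration. For Theorem 1, fix

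$$q=J+4,\qquad q_0=2(q+k),\qquad D=\max\{2q^2,\ (k+1)(J+2),\ 960k+15\},$$

$$L_0=100(k+1)\gamma,\qquad L=L_0D.$$

We then take an even integer $H$ large in terms of these numbers, and finally $a$ large in terms of all of them.

Let $\mathcal D=\{|s|\le\Omega\}$, with $\Omega=\min(N^{J/2},p^{-\gamma})$, in the smooth case. Let $\mathcal D=[-3\pi/2,3\pi/2]^k$ in the lattice case. The inequality of (E.4) holds on $\mathcal D$, by periodicity in the lattice case.

We measure time in units of $w=\lceil1/p\rceil$ blocks. Times belong to $w^{-1}\mathbb Z$, and

$$S(t,t']=\sum_{tw<j\le t'w}(F_j-\mathbb EF_j),\qquad S_t=S(0,t],\qquad\varphi_t(s)=\mathbb Ee^{\mathrm i\langle s,S_t\rangle}.$$

The sample ends at time $T=m_n/w\sim N$, and $S_T=\sqrt NZ_n$.

A *character* on an interval is a constant of modulus one times $\exp(\mathrm i\sum_j\langle t_j,F_j\rangle)$, where $j/w$ ranges over the interval and $|t_j|\le p^{-\gamma}$. By (E.3), characters on intervals of length at most $x$, separated by a time $y\ge1$, satisfy

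$$|\operatorname{Cov}(P,P')|\le Cxy^{-a}.\tag{8}$$

**Lemma 1.** *Uniformly in $u\ge1$, $|s|\le1$ and $2\le l\le q_0$, the $l$-th cumulant of $\langle s,F_1+\dots+F_u\rangle$ is $u(\mathbb E\langle s,F_1\rangle^l+o(p))$. Consequently these $\chi_l$ have bounded coefficients, the eigenvalues of $\Sigma_n$ lie in $[c,C]$, and*

$$\operatorname{Var}\langle s,S_{2t}\rangle-\operatorname{Var}\langle s,S_t\rangle\ge ct|s|^2,\qquad\|S_t\|_{q_0}+\Big\|\max_{i\in\mathbb Z\cap[0,t]}|S_i|\Big\|_{q_0}\le C\sqrt{1+t}.\tag{9}$$

*Proof.* Since $\mathbb P\{F_1\ne0\}\le p$, we have $\mathbb E|F_1|^j\le Cp$ for $1\le j\le a$. Let $y_1,\dots,y_l$ be coordinates of $F_{j_1},\dots,F_{j_l}$, where $j_1\le\dots\le j_l$. By Hölder's inequality their mixed moments are $O(p)$. Their joint cumulant is therefore $\mathbb Ey_1\cdots y_l+O(p^2)$. If two of the indices differ by one, this is $o(p)$ by (E.2) and the Cauchy–Schwarz inequality.

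Suppose now that $g=\max_i(j_{i+1}-j_i)-1\ge1$. Consider the covariance of two subproducts lying on opposite sides of this gap. Replace each factor $y$ by $\sin(xy)/x$, where $x=(p/g)^{q_0+1}$. This changes the covariance by $O(x)$, because $|y-\sin(xy)/x|\le xy^2$. By (E.3), the new covariance is $O(x^{-q_0}g(p/g)^a)=O(x)$.

A joint cumulant is a polynomial in the mixed moments, and it vanishes when they all factor across the gap. So the cumulant is $O((p/g)^{q_0+1})$. There are $O(ug^{l-1})$ tuples for each $g$, and summation proves the first assertion.

Letting $s\to0$ in (E.4) gives $\mathbb E\langle s,F_1\rangle^2\ge cp|s|^2$, which yields the variance bounds. Expressing the even moment of order $q_0$ through cumulants bounds $\|S_t\|_{q_0}$. Finally, for a stationary sequence and $q_0>2$, the bounds $\mathbb E|S_i|^{q_0}\le Ci^{q_0/2}$ for all $i$ imply the same bounds, with another constant, for the maxima of the partial sums [Móricz, 1976]. $\square$

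The next lemma is the iterated Lindeberg step. Take $u\ge H$ consecutive groups, each with the same number of blocks. Let $z_1$ be a character on the first group, and let $z_2,\dots,z_u$ be its shifts to the other groups. Let $P_0$ and $P'$ be characters lying to the left and to the right of all the groups. Put

$$d_j=z_j-1,\qquad\mu_i=\mathbb Ed_1\cdots d_i,\qquad\Pi_j=P_0z_1\cdots z_j,\qquad\Phi_j=\mathbb E\Pi_j.$$

Let $\vartheta\le2$ bound the covariance of any two characters that lie in the interval covered by these variables and are separated by a whole group. Put $\omega=\sqrt\vartheta+\|d_1\|_2^{H/2}$.

**Lemma 2.** *There are functions $\zeta,\alpha_0,\dots,\alpha_{H-1}$ of $\boldsymbol\mu=(\mu_1,\dots,\mu_{H-1})$, analytic near $0$ and depending only on $H$, with $\zeta=1+\sum_i\mu_i+O(|\boldsymbol\mu|^2)$ and $\sum_l\alpha_l(0)=1$, such that the following holds. If $|\boldsymbol\mu|$ is small enough and $|\zeta|\le1$, then*

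$$\Phi_j=\zeta^j\sum_{l=0}^{H-1}\alpha_l\Phi_l+O(2^{-j}+u\omega),\qquad0\le j\le u,\tag{10}$$

$$\mathbb E\Pi_uP'=\sum_{i=0}^{H-1}\Phi_{u-i-1}\,\mathbb E[d_{u-i+1}\cdots d_uP']+O(\omega).\tag{11}$$

*Proof.* Iterating $\Pi_j=\Pi_{j-1}+\Pi_{j-1}d_j$ gives, with empty products equal to one,

$$\Pi_j=\sum_{i=0}^{H-1}\Pi_{j-i-1}\,d_{j-i+1}\cdots d_j+\Pi_{j-H}\,d_{j-H+1}\cdots d_j.$$

Group $j-i$ is absent from the $i$-th term, so the expectation of that term factors up to $O(\vartheta)$. For the last term, the identity $|d_i|^2=2-z_i-\bar z_i$ gives

$$\mathbb E|d_1\cdots d_H|\le C\Big(\mathbb E\prod_{i\text{ odd}}|d_i|^2\Big)^{1/2}\le C\big(\|d_1\|_2^H+\vartheta\big)^{1/2}\le C\omega.$$

Taking $j=u$ and multiplying by $P'$ proves (11). Without $P'$ we obtain

$$\Phi_j=\Phi_{j-1}+\sum_{i=1}^{H-1}\mu_i\Phi_{j-1-i}+O(\omega),\qquad H\le j\le u.$$

At $\boldsymbol\mu=0$, the companion matrix of this recurrence has the simple eigenvalue $1$, and its other eigenvalues are $0$. For small $\boldsymbol\mu$, its $j$-th power is therefore $\zeta^j$ times a spectral projection, plus $O(2^{-j})$. The eigenvalue $\zeta$ and the projection are analytic in $\boldsymbol\mu$, and $\zeta=1+\sum_i\mu_i\zeta^{-i}$.

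When $|\zeta|\le1$ the powers are bounded, so the errors add up to $O(u\omega)$. This gives (10). The constant solution at $\boldsymbol\mu=0$ shows that $\sum_l\alpha_l(0)=1$. $\square$

Because extremes are rare, Lemma 2 can be used at every frequency in $\mathcal D$.

**Lemma 3.** *For $s\in\mathcal D$ and $0\le t\le p^{-L}$,*
$$|\varphi_t(s)|\le Ce^{-ct\min(1,|s|^2)}+Cp^L.$$

*Proof.* Use groups of one block, with $z_j=e^{\mathrm i\langle s,F_j\rangle}$, $P_0=P'=1$ and $u=tw\le2p^{-L-1}$. The case $u<H$ is trivial. We have $\|d_1\|_2\le2\sqrt p$ and $\vartheta\le Cp^{a-\gamma-L-1}$, so $u\omega\le Cp^L$.

Put $x=\min(1,|s|)$. Then $|d_j|\le2x(1+|F_j|)\mathbb 1\{Y_{n,j}\ne0\}$, and hence $|\mu_1|\le Cpx$. By (E.1) and (E.2), $|\mu_i|\le C\,\mathbb E|d_1d_2|=o(p)x^2$ for $i\ge2$. By (E.4), $\operatorname{Re}\mu_1\le-cpx^2$. Thus $|\zeta|\le1-cpx^2$, and (10) gives the result. $\square$

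At low frequencies no restriction on $t$ is needed.

**Lemma 4.** *(a) Let $t\ge1$ and $|\tau|\le t^{-1/D}$. For characters $P$ on $(-t,0]$ and $P'$ on $(t,2t]$,*

$$|\mathbb EPe^{\mathrm i\langle\tau,S_t\rangle}P'|\le C(|\mathbb EP|+t^{-3/8})(|\mathbb EP'|+t^{-3/8})e^{-ct|\tau|^2}+Ct^{-D}.$$

*(b) For $|\tau|\le T^{-1/2}\log T$,*
$$|\varphi_T(\tau)-\widehat\psi_{n,J+1}(\sqrt N\tau)|\le CT^{-(J+1)/2-1/4}.$$

*Proof.* (a) We may assume that $t$ is large. Put $\ell=\lceil t^{1/D}\rceil$, $u=\lfloor t/\ell\rfloor$ and $\varrho=\sqrt\ell\,|\tau|\le2t^{-1/(2D)}$. Divide $(t-u\ell,t]$ into $u$ groups of duration $\ell$. Let $y_j$ be the increment of $\langle\tau,S\rangle$ over the $j$-th group. Take $z_j=e^{\mathrm iy_j}$ and $P_0=Pe^{\mathrm i\langle\tau,S_{t-u\ell}\rangle}$.

By (8) and (9), $\vartheta\le Ct^{1-a/D}$ and $\|y_j\|_{q_0}\le C\varrho$. Hence $u\omega\le Ct^{-D}$. Taylor's formula gives

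$$\mu_1=-\tfrac12\mathbb Ey_1^2+O(\varrho^3),\qquad\mu_2=-\mathbb Ey_1y_2+O(\varrho^3),\qquad\mu_i=O(\varrho^3)\quad(i\ge3).$$

So $\zeta=1-\frac12(\mathbb E(y_1+y_2)^2-\mathbb Ey_1^2)+O(\varrho^3)$, and $|\zeta|\le1-c\varrho^2$ by (9).

For $l<H$ we have $|\Phi_l|\le|\mathbb EP|+C\varrho$. In (11), the expectation with $i=0$ is $\mathbb EP'$ and the others are $O(\varrho)$. Lemma 2 therefore gives the asserted bound with $\varrho$ in place of $t^{-3/8}$. It remains to note that $\varrho e^{-ct|\tau|^2/4}\le C\sqrt{\ell/t}\le Ct^{-3/8}$.

(b) Take $t=T$ and $P=P'=1$. By (10), on $|\tau|\le T^{-1/D}$,

$$\varphi_T(\tau)=e^{\Lambda(\tau)}+O(T^{-D}),\qquad\Lambda=u\log\zeta+\log\sum_l\alpha_l\Phi_l.$$

Both logarithms are taken near $1$, and $\Lambda(0)=0$. As functions of $\tau$, the $\mu_i$ and the $\Phi_l$ with $l<H$ have derivatives of order $j\le q$ bounded by $C\ell^{j/2}$. Those of $\Lambda$ are therefore $O(T\ell^{j/2})$.

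Let $\Lambda_1$ and $\Lambda_2$ be the Taylor polynomials at $0$, of degree $q-1$, of $\Lambda$ and of $\log\varphi_T$. On the ball of radius $x=T^{-2q}$, both Taylor remainders are $O(T^qx^q)$, and $|\Lambda-\log\varphi_T|\le CT^{-D}$. By the equivalence of norms on polynomials of bounded degree, the coefficients of $\Lambda_1-\Lambda_2$ are

$$O(T^qx+T^{-D}x^{1-q})=O(T^{-q}).$$

For $|\tau|\le T^{-1/2}\log T$ it follows that

$$|\Lambda(\tau)-\Lambda_2(\tau)|\le CT\ell^{q/2}|\tau|^q+CT^{-q}\le CT^{-(J+1)/2-1/4}.$$

With $s=\sqrt N\tau$, the definition of cumulants gives

$$\Lambda_2(\tau)=-\frac{\chi_2(s)}2+\sum_{l=1}^{J+1}N^{-l/2}\,\frac{\mathrm i^{l+2}\chi_{l+2}(s)}{(l+2)!}.$$

Expanding the exponential of the sum gives $e^{\Lambda_2(\tau)}=\widehat\psi_{n,J+1}(s)+O(N^{-(J+2)/2}\log^CN)$. $\square$

The next three lemmas control high frequencies beyond the times covered by Lemma 3. For an integer $h\ge1$, put

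$$B_h(s)=\frac1h\sum_{|j|<h}\Big(1-\frac{|j|}h\Big)|\varphi_{|j|}(s)|^2=\mathbb E\Big|\frac1h\sum_{i=0}^{h-1}e^{\mathrm i\langle s,S_i-S_i'\rangle}\Big|^2,$$

where $S'$ is an independent copy of $S$. Then $1/h\le B_h\le1$ and $B_h(0)=1$. Minkowski's inequality and stationarity give $B_{2h}\le B_h$. For $t\ge2h$, put

$$V(s)=\frac1h\sum_{i=0}^{h-1}e^{\mathrm i\langle s,S(i,i+t]\rangle},\qquad\widetilde B=B_h+t^{-3/4}.$$

By stationarity, $\mathbb EV(s)=\varphi_t(s)$.

**Lemma 5.** *For $s,s'\in\mathcal D$ with $|s-s'|\le t^{-1/D}$,*

$$|\varphi_t(s)|^2\le\mathbb E|V(s)|^2=B_h(s)+O(t^{-D}),\tag{12}$$

$$|\mathbb EV(s)\overline{V(s')}|\le C\big(\widetilde B(s)\widetilde B(s')\big)^{1/2}e^{-ct|s-s'|^2}+Ct^{-D}.\tag{13}$$

*If $\nu$ is a finite measure on a subset of $\mathcal D$ of diameter at most $t^{-1/D}$, and $G$ is a bounded measurable function, then*

$$\mathbb E\Big|\int GV\,d\nu\Big|^2\le C\Big(\sup_s\int e^{-ct|s-s'|^2}\nu(ds')\Big)\int|G|^2\widetilde B\,d\nu+Ct^{-D}\Big(\int|G|\,d\nu\Big)^2.\tag{14}$$

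*Proof.* For $0\le j<h$,

$$\langle s,S(0,t]\rangle-\langle s',S(j,j+t]\rangle=\langle s,S(0,j]\rangle+\langle s-s',S(j,t]\rangle-\langle s',S(t,t+j]\rangle.$$

The middle interval has length at least $t/2$. If $s=s'$, the corresponding complex exponential has expectation $|\varphi_j(s)|^2+O(t^{-D})$, by (8). In general, Lemma 4(a) bounds the modulus of this expectation by

$$C(|\varphi_j(s)|+t^{-3/8})(|\varphi_j(s')|+t^{-3/8})e^{-ct|s-s'|^2}+Ct^{-D}.$$

Averaging over pairs of windows gives (12), and also (13) by the Cauchy–Schwarz inequality. For (14), expand the square, insert (13) and use $2xy\le x^2+y^2$. $\square$

Next we show that two nearby frequencies cannot both keep a large value of $B_h$.

**Lemma 6.** *Let $s\ne s'$ belong to $\mathcal D$, and put $x=|s-s'|$. For every power of two $h\ge x^{-D/5}$,*
$$\min(B_h(s),B_h(s'))\le Cx^{16k}.$$

*Proof.* We may assume that $x$ is small. First let $h$ be a power of two with $x^{-3}\le h$ and $64h\le x^{-D/5}$, and let $t\in[2h,64h]$ be an integer. By (12) and (13), the Gram matrix in $L^2(\mathbb P)$ of $V(s)/\sqrt{B_h(s)}$ and $V(s')/\sqrt{B_h(s')}$ differs from the identity by $O(h^{1-D}+he^{-c/x})$. For small $x$ its norm is at most $1.1$. Bessel's inequality, applied to the constant $1$, then gives

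$$\frac{|\varphi_t(s)|^2}{B_h(s)}+\frac{|\varphi_t(s')|^2}{B_h(s')}\le1.1.$$

Moreover, $\sum_{|j|<2h}|\varphi_{|j|}|^2\le8hB_{4h}\le8hB_h$. Splitting the sum that defines $B_{64h}$ at $|j|=2h$, we obtain

$$\frac{B_{64h}(s)}{B_h(s)}+\frac{B_{64h}(s')}{B_h(s')}\le1.1+\frac14<\sqrt2.$$

So the product $B_h(s)B_h(s')$ is at least halved when $h$ is multiplied by $64$.

Iterate from the least power of two above $x^{-3}$, and then use $B_{2h}\le B_h$. For every power of two $h\ge x^{-D/5}$, the product is at most $Cx^{(D/5-3)/6}\le Cx^{32k}$. $\square$

For large $t$, let $h$ and $h_0$ be the largest powers of two not exceeding $t/2$ and $t^{1/4}/2$, respectively. Put $\delta=t^{-1/D}/2$. Consider the cubes $Q$ of diameter $\delta$, centred on the grid $\frac\delta{2\sqrt k}\mathbb Z^k$, that meet $\mathcal D$. Set

$$e_Q=\sup_{Q\cap\mathcal D}B_{h_0}^{1/4},\qquad\rho_Q=\min(1,\operatorname{dist}(0,Q)).$$

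Since $h_0\ge\delta^{-D/5}$, Lemma 6 applies to $B_{h_0}$ at points at least $\delta$ apart. We claim that

$$e_Q\le C\rho_Q^{4k}\ \text{ if }\rho_Q\ge\delta,\qquad\qquad\sum_{Q\text{ meeting a given unit ball}}e_Q^{1/2}\le C.\tag{15}$$

The first bound follows by taking $s'=0$. For the second, split the cubes into a bounded number of classes, each consisting of cubes at mutual distance at least $\delta$. Within a class, points of different cubes at which $B_{h_0}^{1/4}>y$ are at least $cy^{1/(4k)}$ apart. Hence at most $Cy^{-1/4}$ of the cubes meeting a unit ball have $e_Q>y$. Summing over $y=2^{-j}$ proves the claim.

Let $\mathcal M$ be the class of measures on $\mathcal D$ that are carried by some unit ball and give mass at most $y$ to every ball of radius $y$, for all $y>0$.

**Lemma 7.** *For all large $t$, all $\nu\in\mathcal M$ and all cubes $Q$,*
$$\int_Q\widetilde B\,d\nu\le C\big(e_Q^2t^{-1/2}+t^{-3/4}\big).$$

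*Proof.* For integers $j\ge1$, let $K_j=\sqrt j\,\sup_{\nu\in\mathcal M}\int|\varphi_j|\,d\nu$, so that $K_j\le\sqrt j$. Put $K_t^*=\max_{j\le t/2}K_j$.

For $j\ge t^{1/4}$, (12) and the bound $B_{h_0}\ge1/h_0$ give $|\varphi_j|\le Ce_Q^2$ on $Q\cap\mathcal D$. On this set, therefore,

$$\widetilde B\le Ct^{-3/4}+Ce_Q^2t^{-1}\sum_{1\le j\le t/2}|\varphi_j|.$$

Integration gives

$$\int_Q\widetilde B\,d\nu\le C\big(e_Q^2K_t^*t^{-1/2}+t^{-3/4}\big).\tag{16}$$

It remains to bound $K_t^*$. Apply (14) to the restriction of $\nu$ to $Q$, with $|G|=1$ and $G\varphi_t=|\varphi_t|$. The supremum in (14) is $O(t^{-1/2})$. Since $\mathbb EV=\varphi_t$, (16) yields

$$\sqrt t\int_Q|\varphi_t|\,d\nu\le C\big(e_Q\sqrt{K_t^*}+t^{-1/8}\big).$$

Sum over the $O(t^{k/D})$ cubes that meet the ball carrying $\nu$, and use (15). This gives $K_t\le C(1+\sqrt{K_t^*})$ for all large integers $t$. By induction the $K_t$ are bounded, uniformly in $n$. $\square$

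**Proof of Theorem 1.** Let $\Delta$ denote the bracket on the right side of (5) or (6), according to the case. By Lemma 1,

$$|\psi_{n,J+1}(y)|\le Ce^{-c|y|^2},\qquad|\psi_{n,J+1}(y)-\psi_{n,J}(y)|\le CN^{-(J+1)/2}e^{-c|y|^2}.$$

So it suffices to prove the bounds with $\psi_{n,J+1}$ on the left. Let $\mathcal L$ be the law of $S_T$, and let $\sigma$ be the signed measure with density $N^{-k/2}\psi_{n,J+1}(y/\sqrt N)$. We use the preceding notation with $t=T$.

*Step 1: reduction to a Fourier integral.* In the smooth case, let $\mathcal K(y)=\Omega^k\mathcal K_0(\Omega y)$. Here $\mathcal K_0$ is an even Schwartz probability density whose Fourier transform is supported in the unit ball. Call convex Borel sets *admissible*, and let $\mathfrak m$ be Lebesgue measure.

In the lattice case, let $\widehat{\mathcal K}$ be smooth, even and supported in $\mathcal D$, with $2\pi\mathbb Z^k$-translates summing to one. Then $\mathcal K(x)=\mathbb 1\{x=0\}$ on $\mathbb Z^k$, and $\widehat{\mathcal K}=1$ near $0$. Call all sets admissible, and let $\mathfrak m$ be counting measure on $\mathbb Z^k-\mathbb EU_n$.

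In both cases put

$$G_A(s)=(2\pi)^{-k}\widehat{\mathcal K}(s)\int_Ae^{-\mathrm i\langle s,x\rangle}\mathfrak m(dx).$$

Let $\mathbb B=\{|x|\le\sqrt T\log T\}$. We shall show that, for admissible $A\subset\mathbb B$,

$$\Big|\int_A\big((\mathcal L-\sigma)*\mathcal K\big)\,d\mathfrak m\Big|=\Big|\int G_A\,(\varphi_T-\widehat\sigma)\,ds\Big|\le C\Delta.\tag{17}$$

Assume (17) for the moment. In the lattice case, $\mathcal L*\mathcal K(x)=\mathbb P\{S_T=x\}$ on the lattice, and $\sigma*\mathcal K$ differs from the density of $\sigma$ by $O(e^{-cN})$. By Poisson summation, the lattice sum of this density is $1+O(e^{-cN})$. The sum of its modulus outside $\mathbb B$ is smaller than any power of $1/N$. So (17) with $A=\mathbb B$ gives $\mathcal L(\mathbb B^c)\le C\Delta$, and (6) follows.

In the smooth case, taking $A=\mathbb B$ likewise shows that $\mathcal L*\mathcal K$ has mass $O(\Delta)$ outside $\mathbb B$. Hence the left side of (17) is $O(\Delta)$ for every convex $A$. We use the standard smoothing inequality [Bhattacharya and Ranga Rao, 1976, §11]: if $\mathcal K$ has mass at least $3/4$ on $\{|y|<\epsilon\}$, then

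$$\sup_A|(\mathcal L-\sigma)(A)|\le2\sup_A\Big|\int_A(\mathcal L-\sigma)*\mathcal K\Big|+2\sup_A|\sigma|\{y:\operatorname{dist}(y,\partial A)\le2\epsilon\},$$

with suprema over convex sets. We may take $\epsilon=C/\Omega$. The standard Gaussian measure of the $y$-neighbourhood of a convex boundary is at most $C_ky$ [ibid., §3]. So the last term is $O(1/(\Omega\sqrt N))=O(\Delta)$, and (5) follows.

*Step 2: low frequencies.* We have $|G_A|\le CT^{k/2}\log^kT$. Take a smooth partition of unity $(\phi_Q)$ on $\mathcal D$, subordinate to the cubes, whose derivatives of order $j$ are $O(\delta^{-j})$. The cubes with $\rho_Q<\delta$ lie in $\{|s|\le T^{-1/D}\}$.

By Lemma 4(b), the region $|s|\le T^{-1/2}\log T$ contributes $O(T^{-(J+1)/2-1/4}\log^{2k}T)$ to (17). Outside that region, the contribution of $\widehat\sigma$ is smaller than any power of $1/T$. On the rest of $\{|s|\le T^{-1/D}\}$, Lemma 4(a) gives $|\varphi_T|\le CT^{-D}$. It therefore remains to prove that

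$$\sum_{Q:\,\rho_Q\ge\delta}|\mathcal I_Q|\le C\Delta,\qquad\text{where }\ \mathcal I_Q=\int G_A\,\phi_Q\,\varphi_T\,ds.\tag{18}$$

*Step 3: the case $T\le p^{-L_0}$.* Here $p^L\le T^{-D}$, so Lemma 3 gives $|\varphi_T(s)|\le CT^{-D}$ for $s\in\mathcal D$ with $|s|\ge\delta$. The volume of $\mathcal D$ is $O(T^{kJ/2})$. The sum in (18) is thus $O(T^{k+kJ/2-D})=O(\Delta)$.

*Step 4: a bound for one cube.* Put $\Delta_0=T^{-1/2}$ in the smooth case and $\Delta_0=1$ in the lattice case. We claim that, for $\rho_Q\ge\delta$,

$$|\mathcal I_Q|\le C\Delta_0\,(e_Q+T^{-1/8})/\rho_Q.\tag{19}$$

Split $A$ into $A_1=A\cap\{|x|\le\sqrt T\}$ and the sets $A_R=A\cap\{R\sqrt T/2<|x|\le R\sqrt T\}$, for $R=2,4,\dots$ with $R\le2\log T$. Then

$$\mathcal I_Q=\sum_R\mathbb EW_R,\qquad W_R=\int G_{A_R}\,\phi_Q\,V\,ds.$$

Inequality (14), with Lebesgue measure on $Q\cap\mathcal D$, gives

$$\mathbb E|W_R|^2\le CT^{-k/2}\int_{Q\cap\mathcal D}|G_{A_R}|^2\widetilde B\,ds+CT^{2k-D}.\tag{20}$$

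In the lattice case, Parseval's identity gives $\int|G_{A_R}|^2\le C(R\sqrt T)^k$. Also $\widetilde B\le e_Q^4+T^{-3/4}$ on $Q\cap\mathcal D$.

In the smooth case, let $A'$ be a convex body in $\{|x|\le R\sqrt T\}$, with surface measure $\mathfrak s$. Surface area is monotone among convex bodies. Hence $\mathfrak s$ has total mass $O((R\sqrt T)^{k-1})$, and mass $O(y^{k-1})$ in each ball of radius $y$. The gradient of $\mathbb 1_{A'}$ is a vector measure with variation $\mathfrak s$. Bounding the indicator of a ball by a Gaussian, we obtain, for all $s_0$ and $y>0$,

$$\int_{|s-s_0|\le y}|s|^2|\widehat{\mathbb 1}_{A'}(s)|^2ds\le Cy^k\iint e^{-y^2|x-x'|^2/4}\,\mathfrak s(dx)\,\mathfrak s(dx')\le Cy\,(R\sqrt T)^{k-1}.$$

Now $\mathbb 1_{A_R}$ is a difference of two indicators of convex sets, and convex sets with empty interior contribute nothing. So the measure $c(R\sqrt T)^{1-k}\rho_Q^2|G_{A_R}|^2ds$ on $Q\cap\mathcal D$ belongs to $\mathcal M$, and Lemma 7 bounds the integral in (20).

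In both cases we conclude that

$$\|W_R\|_2\le CR^{k/2}\Delta_0\,(e_Q+T^{-1/8})/\rho_Q.\tag{21}$$

For $R\ge2$, let $\mathcal E_R=\{\max_{0\le i<h}|S(i,i+T]|>R\sqrt T/4\}$. Since $S(i,i+T]=S_T-S_i+S(T,T+i]$, (9) gives $\mathbb P(\mathcal E_R)\le CR^{-2k-2}$.

Let $\mathcal K_Q(y)=(2\pi)^{-k}\int e^{\mathrm i\langle s,y\rangle}\widehat{\mathcal K}\phi_Q\,ds$. The variable $W_R$ is the average of $\int_{A_R}\mathcal K_Q(y-x)\,\mathfrak m(dx)$ over the points $y=S(i,i+T]$. Integration by parts gives $|\mathcal K_Q(y)|\le C_j(\delta|y|)^{-j}$ for every $j$. Outside $\mathcal E_R$, all the distances $|y-x|$ are at least $\sqrt T/4$, so $|W_R|\le CT^{-D}$ there. Hence

$$|\mathbb EW_R|\le CR^{-k-1}\|W_R\|_2+CT^{-D}.$$

This also holds, trivially, for $R=1$. Summing over $R$ and using (21) proves (19).

*Step 5: the case $T>p^{-L_0}$.* Put $\gamma'=4(k+1)\gamma$, so that $L_0=25\gamma'$. We first show that $e_Q\le Cp^{\gamma'}$ whenever $\rho_Q\ge\delta$.

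If $\rho_Q\le p^{\gamma'}$, this follows from (15). Otherwise, let $h_1$ be the largest power of two not exceeding $p^{-6\gamma'}$. Then $h_1\le h_0$, and Lemma 3 gives, on $Q\cap\mathcal D$,

$$B_{h_0}\le B_{h_1}\le\frac C{h_1p^{2\gamma'}}+Cp^{2L}\le Cp^{4\gamma'}.$$

Thus $e_Q^{1/4}\le Cp^{(k+1)\gamma}$. Also $e_Q^{1/4}\le C\rho_Q$ by (15). The set $\mathcal D$ is covered by $O(p^{-k\gamma})$ unit balls, so (15) yields

$$\sum_{\rho_Q\ge\delta}\frac{e_Q}{\rho_Q}\le Cp^{(k+1)\gamma}\sum_Qe_Q^{1/2}\le Cp^\gamma.$$

Finally,

$$\sum_{\rho_Q\ge\delta}\frac{T^{-1/8}}{\rho_Q}\le Cp^{-k\gamma}T^{(k+1)/D-1/8}\le Cp^{-k\gamma}T^{-1/16}\le Cp^\gamma.$$

By (19), the sum in (18) is at most $C\Delta_0p^\gamma\le C\Delta$. $\square$

**Proof of Theorem 2.** The construction is a sparse version of the familiar $1$-dependent sums that telescope modulo a lattice; compare Götze and Hipp [1983]. Write $\varepsilon=\varepsilon_n$. Mark the integers independently with probability $v_n$, and let $i^-$ be the last marked site before $i$. Attach to the sites i.i.d. variables $\omega_i$, independent of the marks. Set $X_{n,i}=0$ at unmarked sites, and define it at marked sites as follows.

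- *Smooth case.* The variable $\omega_i$ has density $1+2\varepsilon\cos2\pi x$ on $\mathbb R/\mathbb Z$, and $X_{n,i}\in(0,1]$ represents $\omega_i-\omega_{i^-}$. Put $s_0=2\pi$.
- *Lattice case.* The variable $\omega_i\in\mathbb Z/2\mathbb Z$ equals $0$ with probability $(1+\varepsilon)/2$, and $X_{n,i}\in\{1,2\}$ represents $\omega_i-\omega_{i^-}$. Put $s_0=\pi$.

Each row is stationary. The numbers of marks in the blocks are independent binomial variables of mean $p$, which gives (E.1) and (E.2). A block has exactly one mark with probability asymptotic to $p$. The value at that mark has density at least $1/2$ on $(0,1]$ in the smooth case, and equals $1$ with probability at least $1/4$ in the lattice case. This gives (E.4).

For $i\ge1$, couple $\omega_i$, independently over $i$, with a uniform variable $\omega_i^*$ such that $\mathbb P\{\omega_i\ne\omega_i^*\}\le\varepsilon$. Put $\omega_i^*=\omega_i$ for $i\le0$, and fix $l\ge1$. If one of the sites $1,\dots,l-1$ is marked, let $X_i^*=X_{n,i}$ for $i\ge l$. These variables then involve positive sites only. Otherwise, build $(X_i^*)_{i\ge l}$ from the $\omega_i^*$. Its non-null values are then i.i.d. uniform, whatever the past.

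Thus $(X_i^*)_{i\ge l}$ is independent of $(X_{n,i})_{i\le0}$, and $\mathbb E|X_{n,i}-X_i^*|\le2v_n\varepsilon(1-v_n)^{l-1}$. So the row is $\theta$-weakly dependent, with

$$\theta_n(l)\le4v_n\varepsilon(1-v_n)^{l-1}.$$

The covariance in (E.3) is therefore at most $Cu\max_j|t_j|\,p\,\varepsilon\,e^{-p\ell}$. Since $e^{-p\ell}\le C(p\ell)^{-a}$ and $\varepsilon=O(p^{2a})$, (E.3) holds.

If the sample contains a mark, then $U_n$ telescopes, modulo $1$ or $2$, to a difference of two independent $\omega_i$. Otherwise $U_n=0$. Since $\mathbb Ee^{\mathrm is_0\omega_i}=\varepsilon$, we get $\mathbb Ee^{\mathrm is_0U_n}\ge\varepsilon^2$. On the scale of $U_n$, the approximating measure has Fourier transform $O(e^{-cN})$ at $s_0$, by Lemma 1 and, in the lattice case, Poisson summation. When $\varepsilon\ge1/N$, the two transforms thus differ by at least $\varepsilon^2/2$. This proves the lattice assertion.

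In the smooth case, let $\Delta'$ be the left side of (5). Integrate by parts on $|y-\mathbb EU_n|\le R\sqrt N$, and use Chebyshev's inequality outside this interval. This gives

$$\varepsilon^2/2\le C\Delta'R\sqrt N+CR^{-2}.$$

Taking $R$ to be a large multiple of $1/\varepsilon$ yields $\Delta'\ge c\varepsilon^3N^{-1/2}$. $\square$

**Proof of Corollary 1.** If the second statement holds, then $p\le N^{-c}$ for large $n$. Theorem 1 with $\gamma\ge(J+1)/(2c)$ gives the first statement.

Otherwise, $x_n=\log(1/p)/\log N$ tends to zero along a subsequence. Put $\varepsilon_n=N^{-\sqrt{x_n}}=p^{1/\sqrt{x_n}}$ for large $n$ in this subsequence, and $\varepsilon_n=0$ elsewhere. Then $\varepsilon_n=O(p^{2a})$ for every $a$. Along the subsequence, the arrays of Theorem 2 have error at least $N^{-1/2-o(1)}$, which is not $O(N^{-1})$. $\square$

**Proof of Proposition 1.** Put $x=\ell/v_n$, $M=x^{(2a+1/\beta)/\beta}$ and $\Theta=1+\max_j|t_j|$. The bound in (R) is then at most $Kx^{-2a}$, and $r_n\le x$. Choose $a'$ so that $x^2M^2x^{-a'}\le x^{-2a}$ for all $x\ge1$.

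In (E.3), replace each $F_j$ by its approximation from (R). This changes the covariance by at most $Cu\Theta x^{-2a}$. The real and imaginary parts of the new exponentials are $\Theta M$-Lipschitz functions of $ur_n$ variables. By (7) and (D), their covariances are at most

$$C(ur_n\Theta M)^2x^{-a'}\le C(u\Theta)^2x^{-2a}.$$

The original covariance is also at most $2$, so it is at most $Cu\Theta x^{-a}$. Since $1/x\le p/\ell$, this is (E.3).

For (E.2), delete the last $l_n$ observations of the first block, at a cost of $l_nv_n=o(p)$. Approximate the indicators that the two resulting blocks are non-null by maxima of the $g_0(X_i)$, taking $\ell=1$ above. The same estimates bound the covariance of these indicators by $Cr_nv_n^{2a}=o(p)$. The product of their means is at most $p^2$. $\square$

**Proof of Proposition 2.** The series of windows $(X_i,\dots,X_{i+k-1})$ satisfies (7) with coefficient $C\lambda(l-k+1)$ for $l\ge k$. It therefore satisfies (D), with $l_n+k$ in place of $l_n$.

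Replace the indicators of $u_nA$ and $u_nB$ by $cM$-Lipschitz functions with values in $[0,1]$, which agree with them at distance more than $1/(cM)$ from the boundaries. For small $c$, the resulting block sum is $M$-Lipschitz. By hypothesis 2, it differs from $F_1$ with probability at most $Cr_nv_n^{-1/\beta}M^{-\beta}$. The approximation of the indicator of $u_nA$ serves as $g_0$. Hence (R) holds with exponent $\beta/2$.

Hypotheses 1 and 3 give (E.1) and (E.4). Apply Proposition 1 and (6). $\square$

**Proof of Corollary 2.** The process (1) has uniform marginals, and it is $\theta$-weakly dependent with $\theta(l)=O(b^{-l})$. This gives (D) and hypothesis 2.

Choose $j_0$ with $b^{-j_0-1}<v_n\le b^{-j_0}$. An exceedance at time $i$ forces $\xi_i=\dots=\xi_{i-j_0+1}=b-1$. For an integer $a$ and $i_1\le\dots\le i_a$, it follows that

$$\mathbb EI_{i_1}\cdots I_{i_a}\le b^{-j_0}\prod_{j<a}b^{-\min(j_0,\,i_{j+1}-i_j)}.$$

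Hence $\mathbb E(\sum_{i=1}^{r_n}I_i)^a\le a!\,bp\,(2+bp)^{a-1}$, which is hypothesis 1.

A run of exceedances starts at $i$ when $1-X_i\in[v_n/b,v_n)$. It continues exactly as long as the innovations equal $b-1$. So a run of length $j$ starts at $i$ with probability $v_n(1-1/b)^2b^{1-j}$.

Two exceedances in different runs are separated by an innovation other than $b-1$, so they force disjoint sets of $j_0$ innovations. For two given times, this event has probability at most $b^2v_n^2$.

Let $j\le k$ and $1\le i\le r_n-k$. With probability at least $cv_n-Cr_nv_n^2$, a run of length $j$ starts at $i$ and no other run meets $[1,r_n+k]$. These events are disjoint for different $i$. Therefore

$$\mathbb P\big\{F_1=\big(j,(j-1)_+,\dots,(j-k+1)_+\big)\big\}\ge cp,\qquad1\le j\le k.$$

These $k$ vectors form a triangular matrix with unit diagonal, so they generate $\mathbb Z^k$. This is hypothesis 3. $\square$
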